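\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\title{A Multirate Proximal Gradient Method for Multiobjective Composite
Optimization Problems with Optimal Linear Convergence for Every Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known linear rates of scaled proximal gradient methods for strongly convex
multiobjective problems are governed by the largest of the condition numbers
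$\kappa_i=L_i/\mu_i$, so one ill-conditioned objective sets the cost of all the
others. We propose a multirate proximal gradient method (MRPGMO) that evaluates
each objective at its own frequency. It converges to a Pareto solution that
dominates the starting point. It reduces the distance to that solution by a
factor $\eps$ with
$(1+o(1))\ln(1/\eps)/|\ln(1-\kappa_i^{-1/2})|$ evaluations of the $i$-th
objective, for all $i$ simultaneously and for any number of objectives. Thus each
objective attains the exact optimal rate $1-\sqrt{\mu_i/L_i}$ that it would have
if it were minimized alone. We also show that no deterministic method improves
this rate for even one objective, however often it evaluates the others.
\end{abstract}

\section{Introduction}
A multiobjective optimization problem asks for a point at which several
objectives are small. The objectives usually conflict, so one looks for a Pareto
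solution, that is, a point that no other point dominates.

Multiobjective descent methods \cite{FS,TFY19} find such a point without
prescribed weights, and their limit is at least as good as the starting point in
every objective. This guarantee is what ties the objectives together. Without
it, one could minimize the easiest objective and ignore the rest.

Suppose that the smooth part of the $i$-th objective is $L_i$-smooth and
$\mu_i$-strongly convex. The first linear rates \cite{FVV,TFY23} depended on
$\max_iL_i/\min_i\mu_i$. Chen, Tang and Yang \cite{CTY23} scaled the objectives
separately and proved
\begin{equation}\label{old}
\nm{x^{k+1}-x^*}\le\sqrt{1-1/\kappa}\,\nm{x^k-x^*},\qquad
\kappa:=\max_i\kappa_i,\quad \kappa_i:=L_i/\mu_i ,
\end{equation}
with a constant multiple of $\kappa$ for their adaptive Barzilai--Borwein
variant. They later obtained Nesterov's factor $1-\kappa^{-1/2}$ for a merit
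function, which scales like a squared distance \cite{CTY24}. To reduce the
distance by a factor $\eps$, these two bounds call for about $2\kappa\ln(1/\eps)$
and $2\sqrt\kappa\ln(1/\eps)$ evaluations of \emph{every} objective. The
imbalance of scales is thereby removed, but the imbalance of condition numbers
remains. It matters most when the objectives differ in cost, as in \cite{TE}.
This leads to a question: can one method treat each objective as efficiently as
if the others were absent?

For one objective, the best factor for the distance is $1-\kappa^{-1/2}$. It is
attained by the triple momentum method \cite{VFL} and by the
information-theoretic exact method \cite{TD}, and Drori and Taylor \cite{DT}
proved that it is optimal. Upadhyaya et al.\ \cite{UBDT} attained it for
composite problems. These methods can be applied to a fixed weighted sum, but
then all summands are evaluated equally often, and the limit need not dominate
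the starting point. Gradient sliding \cite{LO,KBBGS} separates the evaluation
counts of two summands, up to constant factors. Zhang and Jaillet \cite{ZJ}
update the dual blocks of a saddle problem at different frequencies and obtain
sublinear rates. The accelerated methods for maxima and monotone compositions in
\cite[Section 2.3]{Nes} and \cite{ZG} evaluate all components together.

We answer the question affirmatively for the composite problem
\begin{equation}\label{MCOP}
\min_{x\in\R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m, \tag{MCOP}
\end{equation}
with $f_i$ smooth and strongly convex and $g_i$ convex. Put
\[
\rho_i:=1-\kappa_i^{-1/2},\qquad
\nu_i:=\frac1{\ln(1/\rho_i)}\in\big[\sqrt{\kappa_i}-1,\sqrt{\kappa_i}\,\big].
\]
Our contributions are the following.

(i) We construct a method, MRPGMO, that converges to a Pareto solution $x^*$
dominating $x^0$. For $\eps\le1/(4\kappa)$ it reaches
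$\nm{x^k-x^*}\le\eps\nm{x^0-x^*}$ after at most
\[
\nu_i\ln\frac1\eps+\sqrt{\kappa_i}\,\ln(4\kappa)\Big(18+5\log_2\ln\frac1\eps\Big)
\]
evaluations of $f_i$, for every $i$ (Theorem \ref{main} and Corollary
\ref{cor}). The bound is uniform over instances and does not involve $m$ or $n$.
The other objectives enter only through $\ln(4\kappa)$ in the lower-order term.

(ii) We show that every deterministic method with this guarantee needs at least
$\nu_i(\ln\frac1\eps-\frac14\ln\kappa_i)$ evaluations of $f_i$ in the worst case
(Theorem \ref{lower}). Hence all $m$ leading coefficients in (i) are exact.

(iii) The main tool is a triple momentum method for weighted sums in which each
summand has its own schedule and keeps its exact rate (Proposition \ref{pTM}). A
penalized weighted-sum step transfers this rate to (\ref{MCOP}) while keeping
every objective below its initial value (Proposition \ref{pC}).

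Section \ref{s2} fixes notation and assumptions. Section \ref{s3} builds the
method and analyzes its components. Section \ref{s4} proves the rates and their
optimality. Section \ref{s5} describes the subproblems, and Section \ref{s6}
concludes.

\section{Preliminaries}\label{s2}
We use the Euclidean norm and write $[m]:=\{1,\dots,m\}$. The unit simplex of
$\R^m$ is $\Delta_m$, and
${\rm Prox}_g(x):=\arg\min_u\{g(u)+\frac12\nm{u-x}^2\}$. The relations $\preceq$
and $\prec$ are the componentwise weak and strict orders. A function is
$L$-smooth if its gradient is $L$-Lipschitz.

We assume throughout that $f_i:\R^n\to\R$ is $L_i$-smooth and $\mu_i$-strongly
convex with known constants $0<\mu_i<L_i$, that $g_i$ is proper, convex and lower
semicontinuous, and that $x^0\in D:=\bigcap_i{\rm dom}\,g_i$. An
\emph{evaluation of $f_i$} returns $f_i(y)$ and $\nabla f_i(y)$ at one point $y$.
As in \cite{CTY23}, the $g_i$ are known and proximal subproblems are solved
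exactly. Terms with weight zero are omitted from weighted sums.

\begin{definition}\label{def}
A point $x^*\in D$ is a \emph{Pareto solution} if $F(u)\preceq F(x^*)$ implies
$F(u)=F(x^*)$. A point $z$ is an \emph{$\eps$-solution} if
$\nm{z-x^*}\le\eps\nm{x^0-x^*}$ for some Pareto solution $x^*$ with
$F(x^*)\preceq F(x^0)$.
\end{definition}

This is the notion of accuracy that (\ref{old}) provides. Dividing $F_i$ by
$\mu_i$ does not affect Definition \ref{def}, so \emph{from now on $\mu_i=1$ and
$L_i=\kappa_i$}. Let
\[
s_i:=\kappa_i^{-1/2}=1-\rho_i,\qquad \ell_i:=\kappa_i-1,\qquad\text{so that}\quad
\ell_is_i^2=1-s_i^2 .
\]
The function $f_i-\frac12\nm\cdot^2$ is convex and $\ell_i$-smooth. The model
\[
M_i(u;y):=f_i(y)+\dual{\nabla f_i(y),u-y}+\tfrac12\nm{u-y}^2+g_i(u)
\]
is $1$-strongly convex in $u$ and satisfies
\begin{equation}\label{model}
M_i(u;y)\le F_i(u)\le M_i(u;y)+\tfrac{\ell_i}2\nm{u-y}^2 .
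\end{equation}
We often use that a $\sigma$-strongly convex function $\Psi$ with minimizer $p$
satisfies $\Psi(u)\ge\Psi(p)+\frac\sigma2\nm{u-p}^2$. We also need a standard
inequality, in the form that underlies the analysis of triple momentum methods
\cite{VFL,TD}.

\begin{lemma}\label{lQ}
Let $h$ be convex and $\ell$-smooth, and fix $p\in\R^n$. Define
$\xi(y):=y-\nabla h(y)/\ell$ and
\[
Q(y):=h(y)-h(p)-\dual{\nabla h(p),y-p}-\tfrac1{2\ell}\nm{\nabla h(y)-\nabla h(p)}^2 .
\]
Then $Q\ge0=Q(p)$, and
$Q(y)-Q(u)\le\dual{\nabla h(y)-\nabla h(p),\xi(y)-\xi(u)}$ for all $y,u$.
\end{lemma}
\begin{proof}
Subtracting an affine function from $h$ changes neither claim, so let
$\nabla h(p)=0$. By \cite[Theorem 2.1.5]{Nes},
\[
h(u)\ge h(y)+\dual{\nabla h(y),u-y}+\tfrac1{2\ell}\nm{\nabla h(u)-\nabla h(y)}^2 .
\]
Expanding the square gives the second claim. Taking $y=p$ gives the first.
\end{proof}

\section{MRPGMO: multirate proximal gradient method for MCOPs}\label{s3}
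The method has a short first phase, whose length does not depend on the final
accuracy. It produces a nearly Pareto optimal point that improves on $x^0$ by a
margin. The second phase converges at the optimal rates and gives up only part of
that margin.

\subsection{Merit functions and the scaled proximal gradient step}
For $x\in D$ define
\[
U(x):=\sup_{u\in D}\min_{i\in[m]}\{F_i(x)-F_i(u)\},\qquad
W(x):=\max_{u\in D}\min_{i\in[m]}\{F_i(x)-M_i(u;x)\}.
\]
These are the merit functions $u_0^\mu$ and $w_1^\mu$ of \cite{CTY23}, which are
scaled versions of those in \cite{TFYm}. By Sion's minimax theorem \cite{Sion} on
$\Delta_m\times D$, there is $\lambda\in\Delta_m$ with
\begin{equation}\label{mult}
\sum_{i\in[m]}\lambda_i\big(M_i(u;x)-F_i(x)\big)\ge-W(x)\qquad\forall u\in D .
\end{equation}
We call it a \emph{multiplier at $x$}. It is a dual solution of the subproblem
that defines $W(x)$. The next facts are essentially known \cite{TFYm}.

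\begin{lemma}\label{lM}
For $x\in D$ we have $0\le U(x)\le W(x)\le\kappa U(x)$. If $U(x)=0$, then no
$u\ne x$ satisfies $F(u)\preceq F(x)$, and so $x$ is a Pareto solution.
\end{lemma}
\begin{proof}
The first two inequalities follow from the choice $u=x$ and from (\ref{model}).
Let $v$ attain $W(x)$ and put $u=x+(v-x)/\kappa$. Smoothness of $f_i$ and
convexity of $g_i$ give
\[
F_i(u)-F_i(x)\le\big(M_i(v;x)-F_i(x)\big)/\kappa\le-W(x)/\kappa
\]
for all $i$, which is the third inequality. If $u\neq x$ and $F(u)\preceq F(x)$,
then $F(\frac{u+x}2)\prec F(x)$ by strong convexity, so $U(x)>0$.
\end{proof}

Let $G_i:=F_i-F_i(x^0)$ and $G:=\max_iG_i$. Choosing an index that attains $G(u)$
in the definition of $U$ shows that
\begin{equation}\label{UG}
U(x)\le G(x)-\min G .
\end{equation}
The method starts with one step of \cite{CTY23}, with scaling parameters
$\kappa\mu_i$. That is, $\bar x=x^0+d$ minimizes
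\begin{equation}\label{T}
T(u):=\max_{i\in[m]}\{M_i(u;x^0)-F_i(x^0)\}+\tfrac{\kappa-1}2\nm{u-x^0}^2 .
\end{equation}
Set $v^0:=x^0+\kappa d$, $\;b_0:=T(\bar x)-\frac{\kappa(\kappa-1)}2\nm d^2$ and
$\phi_0:=b_0+\frac12\nm{\cdot-v^0}^2$. The bound $\phi_0\le G$ below is
Nesterov's gradient mapping inequality \cite[Section 2.3]{Nes}.

\begin{lemma}\label{l0}
The first step has the following properties.
\begin{itemize}
\item[\rm(i)] $\phi_0\le G$ and $G(\bar x)-b_0\le\frac{\kappa^2}2\nm d^2$. If
$d=0$, then $x^0$ is a Pareto solution.
\item[\rm(ii)] If $G(u)\le\min G+\frac14\nm d^2$, then $G(u)\le-\frac14\nm d^2$
and $\nm d\le4\nm{u-x^0}$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $T$ is $\kappa$-strongly convex, and (\ref{model}) gives
$G\le T\le G+\frac{\kappa-1}2\nm{\cdot-x^0}^2$. Hence
\begin{equation}\label{gm}
G(u)\ge T(\bar x)+\tfrac\kappa2\nm{u-\bar x}^2-\tfrac{\kappa-1}2\nm{u-x^0}^2=\phi_0(u).
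\end{equation}
The second bound follows from $G(\bar x)\le T(\bar x)$. If $d=0$, then (\ref{gm})
reads $G(u)\ge\frac12\nm{u-x^0}^2$, so no other point dominates $x^0$.

(ii) Taking $u=x^0$ in (\ref{gm}) gives
$\min G\le T(\bar x)\le-\frac\kappa2\nm d^2$, and the first claim follows. For
$u$ as in the statement, (\ref{gm}) also gives
\[
\tfrac14\nm d^2\ge\tfrac\kappa2\big(\nm{u-\bar x}^2-\nm{u-x^0}^2\big)
=\tfrac\kappa2\big(\nm d^2-2\dual{d,u-x^0}\big).
\]
Since $\kappa\ge1$, this implies $\nm d^2\le4\dual{d,u-x^0}$, which gives the
second claim.
\end{proof}

\subsection{Multirate quadratic averaging}
The first phase minimizes $G$ approximately. It uses Nesterov's extrapolation
\cite{Nes} and aggregated quadratic minorants as in \cite{DFR}; see also the
bundle-level methods of \cite{Lan}. The new point is that each objective keeps in
the model the aggregate that was current at its last evaluation. This controls
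the motion of the model minimizer on all time scales at once.

\begin{algorithm}[\texttt{Multirate\_quadratic\_averaging}]\label{aQA}
Input: $\delta\in(0,1)$. Set $z^0:=\bar x$,
$n_i:=\lceil\nu_i\ln(1/\delta)\rceil$ and $\theta_i:=1-\delta^{1/n_i}$. Let
$0=t_0<\dots<t_J=1$ list the union of the grids $\{0,1/n_i,2/n_i,\dots,1\}$,
$i\in[m]$. For $j=0,\dots,J-1$:
\begin{enumerate}
\item For each $i$ such that $n_it_j$ is an integer, evaluate $f_i$ at
$y_i:=(z^j+\theta_iv^j)/(1+\theta_i)$ and set
$C_i:=\max\{M_i(\cdot\,;y_i)-F_i(x^0),\ \phi_j\}$. Leave the other $C_i$
unchanged.
\item Let $v^{j+1}$ and $b_{j+1}$ be the minimizer and the minimum of
$\max_iC_i$. Set $\phi_{j+1}:=b_{j+1}+\frac12\nm{\cdot-v^{j+1}}^2$.
\item Set $z^{j+1}:=v^{j+1}+\delta^{\,t_{j+1}-t_j}(z^j-v^{j+1})$.
\end{enumerate}
Return $z^J$.
\end{algorithm}

\begin{proposition}\label{pQA}
Algorithm \ref{aQA} evaluates $f_i$ exactly $n_i$ times, and
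$G(z^J)-\min G\le\delta\,(G(\bar x)-b_0)$.
\end{proposition}
\begin{proof}
The count is clear. The function $\max_iC_i$ is $1$-strongly convex with domain
$D$. By induction, $\phi_{j+1}\le\max_iC_i\le G$ and $v^{j+1},z^{j+1}\in D$. At
least one $C_i$ is renewed in iteration $j$, so $\max_iC_i\ge\phi_j$ in step 2.
Therefore $b_0\le b_1\le\dots\le b_J\le\min G$.

Fix $i$ and two consecutive points $t_j<t_l$ of its grid. Let $y=y_i$ and $C_i$
be those set in iteration $j$, and write $\theta=\theta_i$. By step 3,
$z^l=(1-\theta)z^j+\theta v$ for a convex combination $v$ of
$v^{j+1},\dots,v^l$. For $j<r\le l$ we have $C_i(v^r)\le b_r\le b_l$, so
$C_i(v)\le b_l$. This means that
\begin{equation}\label{cuts}
M_i(v;y)-F_i(x^0)\le b_l,\qquad \tfrac12\nm{v-v^j}^2\le b_l-b_j .
\end{equation}
From (\ref{model}), strong convexity of $M_i(\cdot\,;y)$ and the first inequality
in (\ref{cuts}),
\[
G_i(z^l)\le(1-\theta)G_i(z^j)+\theta b_l-\tfrac{\theta(1-\theta)}2\nm{v-z^j}^2
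+\tfrac{\ell_i}2\nm{z^l-y}^2 .
\]
The choice of $n_i$ gives $\theta\le s_i$, that is, $\ell_i\theta^2\le1-\theta^2$.
Moreover $z^l-y=\frac\theta{1+\theta}[(v-v^j)+\theta(v-z^j)]$. Convexity of
$\nm\cdot^2$ now yields
\[
\tfrac{\ell_i}2\nm{z^l-y}^2\le\tfrac{1-\theta}2\big(\nm{v-v^j}^2+\theta\nm{v-z^j}^2\big).
\]
The last two displays and the second inequality in (\ref{cuts}) give
\[
G_i(z^l)-b_l\le(1-\theta)\big(G_i(z^j)-b_j\big).
\]
Chaining this over the $n_i$ intervals of the grid gives
$G_i(z^J)-b_J\le\delta(G_i(\bar x)-b_0)$. Take the maximum over $i$ and use
$b_J\le\min G$.
\end{proof}

Proposition \ref{pQA} already separates the objectives. However, its factor
$\rho_i$ per evaluation applies to function values, and we need $\rho_i^2$.

\subsection{Multirate triple momentum method}
Consider the scalar problem
\begin{equation}\label{S}
\min_{u\in\R^n}\ \Psi(u):=\sum_{i\in[m]}\lambda_ih_i(u)+\tfrac12\nm u^2+\psi(u),
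\end{equation}
where $\lambda\in\Delta_m$, each $h_i$ is convex and $\ell_i$-smooth, and $\psi$
is proper, convex and lower semicontinuous. Let $p$ be its minimizer.

In the next algorithm, summand $i$ stores its last evaluation point $y_i$, an
estimate $z_i$ of $p$, an estimate $\pi_i$ of $\nabla h_i(p)$, and a private
clock $a_i$. When the common clock $A$ reaches $a_i/\rho_i$, the summand is
evaluated and $a_i$ jumps from $\rho_iA$ to $A/\rho_i$.

\begin{algorithm}[\texttt{Multirate\_triple\_momentum}]\label{aTM}
Input: $x\in{\rm dom}\,\psi$ and $\bar A>1$. Set $A:=1$. For each $i$ set
$a_i:=1$, $y_i:=z_i:=x$ and $\pi_i:=\nabla h_i(x)$. Repeat:
\begin{enumerate}
\item (Coupling.) Put $A^+:=\min\{\bar A,\min_ia_i/\rho_i\}$,
$\gamma:=A^+-A$, and
\[
\tau_i:=\frac{\ell_i(A-a_i)}{2a_i},\qquad c_i:=2A-\tau_i(A^+-a_i).
\]
Compute
\begin{equation}\label{couple}
z:=\arg\min_u\Big\{\gamma\psi(u)+\frac\gamma2\nm u^2
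+\sum_{i\in[m]}\lambda_i\Big(\gamma\dual{\pi_i,u}+\frac{c_i}2\nm{u-z_i}^2\Big)\Big\}.
\end{equation}
For each $i$ update $\pi_i:=\pi_i-\tau_i(z-z_i)$ and then $z_i:=z$. Set
$A:=A^+$.
\item If $A=\bar A$, return $z$.
\item (Evaluation.) For each $i$ with $a_i=\rho_iA$, update in this order:
\begin{gather*}
y_i:=\rho_i^2\Big(y_i+\frac{\pi_i-\nabla h_i(y_i)}{\ell_i}\Big)+(1-\rho_i^2)z_i,
\qquad e:=\nabla h_i(y_i)-\pi_i,\\
z_i:=z_i-s_ie,\qquad\pi_i:=\pi_i+s_ie,\qquad a_i:=A/\rho_i .
\end{gather*}
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{pTM}
Algorithm \ref{aTM} is well defined. Apart from the evaluation at $x$, it
evaluates $\nabla h_i$ at most $\frac12(\nu_i\ln\bar A+1)$ times. Its output
satisfies
\[
\nm{z-p}^2\le\frac4{\bar A}\big(\Psi(x)-\Psi(p)\big).
\]
\end{proposition}
\begin{proof}
Step 3 computes one new gradient of $h_i$ at each clock value
$\rho_i^{-1},\rho_i^{-3},\rho_i^{-5},\dots$ below $\bar A$. This gives the count
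and finite termination. By construction $\gamma>0$, and
$\rho_i\le A/a_i\le1/\rho_i$ at all times. Therefore
\begin{equation}\label{lag}
\frac{\ell_i(A-a_i)^2}{a_iA}\le\frac{\ell_is_i^2}{\rho_i}=1+s_i\le2 .
\end{equation}
In step 1 this holds for both $A$ and $A^+$, so
$|\tau_i(A^+-a_i)|\le\sqrt{AA^+}$ and $c_i+\gamma\ge A+A^+-\sqrt{AA^+}>0$. Hence
the objective in (\ref{couple}) is strongly convex, and $z$ exists and is unique.

Define the quadratic forms
\[
H^i_{A,a}(Z,\Pi):=A\nm Z^2+(A-a)\dual{Z,\Pi}+\frac a{\ell_i}\nm\Pi^2 .
\]
Minimizing over $\Pi$ and using (\ref{lag}) gives
\begin{equation}\label{pos}
H^i_{A,a_i}(Z,\Pi)\ge\Big(A-\frac{\ell_i(A-a_i)^2}{4a_i}\Big)\nm Z^2\ge\frac A2\nm Z^2 .
\end{equation}
In particular $H^i_{A,a_i}$ is convex. Let $Q_i$ be the function of Lemma
\ref{lQ} for $h_i$ and $p$. Put $Z_i:=z_i-p$, $\Pi_i:=\pi_i-\nabla h_i(p)$, and
\[
E_i:=a_iQ_i(y_i)+H^i_{A,a_i}(Z_i,\Pi_i),\qquad E:=\sum_{i\in[m]}\lambda_iE_i .
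\]
We show that $E$ never increases. A superscript $+$ marks updated values.

\emph{Evaluation step.} Drop the index $i$ and put $\vartheta:=1-\rho^2=2s-s^2$.
The quantity $E_i$ is homogeneous of degree one in the clocks, so we may take
$(a,A,a^+)=(\rho^2,\rho,1)$. Apply Lemma \ref{lQ} at $y^+$, once with $u=y$ and
weight $\rho^2$, and once with $u=p$ and weight $\vartheta$. Since
$\nabla h(y^+)-\nabla h(p)=\Pi+e$ and
$y^+=\rho^2(\xi(y)+\pi/\ell)+\vartheta z$, we obtain
\begin{equation}\label{ev}
\begin{aligned}
Q(y^+)-\rho^2Q(y)&\le\dual{\Pi+e,\ \xi(y^+)-\rho^2\xi(y)-\vartheta\xi(p)}\\
&=\dual{\Pi+e,\ \vartheta Z-(\vartheta\Pi+e)/\ell}.
\end{aligned}
\end{equation}
On the other hand,
$H_{\rho,1}(Z,\Pi)=\rho\nm Z^2-s\dual{Z,\Pi}+\nm\Pi^2/\ell$, so
\begin{align*}
H_{\rho,1}(Z-se,\Pi+se)-H_{\rho,\rho^2}(Z,\Pi)
={}&-\vartheta\dual{Z,\Pi}+\tfrac\vartheta\ell\nm\Pi^2-(2\rho s+s^2)\dual{e,Z}\\
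&+\big(s^2+\tfrac{2s}\ell\big)\dual{e,\Pi}+s^2\big(1+\tfrac1\ell\big)\nm e^2 .
\end{align*}
From $\rho=1-s$ and $\ell s^2=1-s^2$ we get
\[
2\rho s+s^2=\vartheta,\qquad s^2+\frac{2s}\ell=\frac{1+\vartheta}\ell,\qquad
s^2\Big(1+\frac1\ell\Big)=\frac1\ell .
\]
Thus the change of the quadratic form is exactly the negative of the last line of
(\ref{ev}). Hence $E_i^+\le E_i$. The other terms of $E$ are unchanged.

\emph{Coupling step.} Here $a_i$ and $y_i$ do not change. Put $Z:=z-p$ and
$r_i:=z-z_i$, so that $Z-Z_i=r_i$ and $\Pi_i^+-\Pi_i=-\tau_ir_i$. The gradient
inequality for the convex form $H^i_{A,a_i}$ at $(Z,\Pi_i^+)$ gives
\[
H^i_{A,a_i}(Z,\Pi_i^+)-H^i_{A,a_i}(Z_i,\Pi_i)
\le\big(2A-\tau_i(A-a_i)\big)\dual{Z,r_i}
+\Big(A-a_i-\frac{2a_i\tau_i}{\ell_i}\Big)\dual{\Pi_i^+,r_i}.
\]
The last term vanishes by the choice of $\tau_i$. Replacing $A$ by $A^+$ in
$H^i_{A,a_i}(Z,\Pi_i^+)$ adds $\gamma\dual{Z,Z+\Pi_i-\tau_ir_i}$. Consequently
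\[
E_i^+-E_i\le\dual{Z,\ c_ir_i+\gamma(z+\pi_i)-\gamma\big(p+\nabla h_i(p)\big)} .
\]
The optimality conditions of (\ref{couple}) and (\ref{S}) provide
$\sigma\in\partial\psi(z)$ and $\sigma^*\in\partial\psi(p)$ with
\[
\sum_{i\in[m]}\lambda_i\big(c_ir_i+\gamma(z+\pi_i)\big)=-\gamma\sigma,\qquad
\sum_{i\in[m]}\lambda_i\big(p+\nabla h_i(p)\big)=-\sigma^* .
\]
Hence $E^+-E\le-\gamma\dual{z-p,\sigma-\sigma^*}\le0$, because $\partial\psi$ is
monotone.

\emph{Initial and final values.} Let
$B_i:=h_i(x)-h_i(p)-\dual{\nabla h_i(p),x-p}$. Initially,
\[
E_i=Q_i(x)+\nm{x-p}^2+\tfrac1{\ell_i}\nm{\Pi_i}^2
=2B_i-Q_i(x)+\nm{x-p}^2\le2B_i+\nm{x-p}^2 .
\]
The subgradient inequality for $\sigma^*$ gives
$\Psi(x)-\Psi(p)\ge\sum_i\lambda_iB_i+\frac12\nm{x-p}^2$. So initially
$E\le2(\Psi(x)-\Psi(p))$. At termination all $z_i$ equal $z$, and $Q_i\geq0$ and
(\ref{pos}) give $E\ge\frac{\bar A}2\nm{z-p}^2$.
\end{proof}

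\begin{remark}
If $m=1$, $\psi=0$ and $\pi_1=-z_1$, then the coupling step only advances the
clock, and step 3 is the triple momentum iteration of \cite{VFL}. The separate
estimates $\pi_i$ and the cross term $(A-a_i)\dual{Z_i,\Pi_i}$ are what allow the
clocks to differ without any loss of rate.
\end{remark}

\subsection{Penalized weighted-sum step}
Let $\lambda$ be a multiplier at $x\in D$. The minimizer of $\sum_i\lambda_iF_i$
lies within $\sqrt{2W(x)}$ of $x$. Still, moving there can raise an objective
with a large gradient by an amount that $W(x)$ does not control. We therefore add
a small penalty built from the models at $x$. For $\beta\in(0,1)$ let
\begin{equation}\label{Psi}
\Psi(u):=(1-\beta)\sum_{i\in[m]}\lambda_i\big(F_i(u)-F_i(x)\big)
+\beta\max_{i\in[m]}\{M_i(u;x)-F_i(x)\}.
\end{equation}
Minimizing a Lagrangian together with linearized constraints is an idea of
Robinson \cite{Rob}. The function (\ref{Psi}) has the form (\ref{S}), with
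$h_i:=(1-\beta)(f_i-\frac12\nm\cdot^2)$ and
\[
\psi(u):=(1-\beta)\sum_{i\in[m]}\lambda_i\big(g_i(u)-F_i(x)\big)
+\beta\max_{i\in[m]}\big\{M_i(u;x)-F_i(x)-\tfrac12\nm u^2\big\}.
\]
Each term of this maximum is an affine function plus $g_i$. So $\psi$ is convex
and lower semicontinuous with domain $D$, and it is known once the $f_i$ have
been evaluated at $x$. Let $z$ be the output of Algorithm \ref{aTM}, started at
$x$ with $\bar A=1/\beta$, and define
\[
\mathcal C_\beta(x):={\rm Prox}_{\psi/\kappa}
\Big(z-\frac1\kappa\Big(z+\sum_{i\in[m]}\lambda_i\nabla h_i(z)\Big)\Big).
\]

\begin{proposition}\label{pC}
Let $x\in D$ and $0<\beta\le1/(16\kappa)$. Computing $x^+=\mathcal C_\beta(x)$
takes at most $\frac{\nu_i}2\ln\frac1\beta+3$ evaluations of $f_i$, and
\begin{itemize}
\item[\rm(i)] $\nm{x^+-x}\le2\sqrt{W(x)}$;
\item[\rm(ii)] $W(x^+)\le4\kappa^2\beta\,W(x)$;
\item[\rm(iii)] $F_i(x^+)\le F_i(x)+2W(x)/\beta$ for all $i\in[m]$.
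\end{itemize}
\end{proposition}
\begin{proof}
The count follows from Proposition \ref{pTM} after adding the evaluations at $x$
and $z$. Write $W=W(x)$. By (\ref{model}) and (\ref{mult}), the sum and the
maximum in (\ref{Psi}) are both at least $-W$ on $D$. Hence
$-W\le\Psi(p)\le\Psi(x)=0$, where $p$ minimizes $\Psi$. Strong convexity and
Proposition \ref{pTM} give
\[
\nm{x-p}^2\le2W,\qquad \nm{z-p}^2\le4\beta W .
\]
The smooth part of $\Psi$ is convex and $\kappa$-smooth, so the proximal gradient
inequality \cite[Theorem 10.16]{Beck} gives
$0\le\Psi(x^+)-\Psi(p)\le\frac\kappa2(\nm{z-p}^2-\nm{x^+-p}^2)$. Therefore
\begin{equation}\label{pg}
\Psi(x^+)-\Psi(p)\le2\kappa\beta W,\qquad\nm{x^+-p}^2\le4\beta W\le W/4 .
\end{equation}

(i) We have $\nm{x^+-x}\le(\frac12+\sqrt2)\sqrt W\le2\sqrt W$.

(ii) Let $\tilde\Psi$ be (\ref{Psi}) with $M_i(u;x)$ replaced by $F_i(u)$. By
(\ref{model}), $\Psi\le\tilde\Psi\le\Psi+\frac{\beta\kappa}2\nm{\cdot-x}^2$. The
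function $\tilde\Psi$ is nondecreasing in the values $F_i(u)$, and it increases
by $t$ when all of them increase by $t$. So for every $u\in D$,
\[
\min_i\{F_i(x^+)-F_i(u)\}\le\tilde\Psi(x^+)-\tilde\Psi(u)
\le\Psi(x^+)-\Psi(p)+\tfrac{\beta\kappa}2\nm{x^+-x}^2\le4\kappa\beta W .
\]
Thus $U(x^+)\le4\kappa\beta W$, and Lemma \ref{lM} gives (ii).

(iii) The sum in (\ref{Psi}) is at least $-W$, and $\Psi(x^+)\le2\kappa\beta W$
by (\ref{pg}). Hence
$\beta\max_i\{M_i(x^+;x)-F_i(x)\}\le W+2\kappa\beta W$. With (\ref{model}) and
(i), this gives $F_i(x^+)-F_i(x)\le W/\beta+4\kappa W\le2W/\beta$.
\end{proof}

A small $\beta$ gives more progress in (ii) but allows a larger increase in
(iii). The complete method lets $\beta$ decrease no faster than $W$ permits.

\begin{algorithm}[\texttt{Multirate\_proximal\_gradient\_method\_for\_MCOPs}]\label{aM}
Input: $x^0\in D$ and a sequence of accuracies with
$\eps_1=\omega:=1/(4\kappa)$ and $\eps_k^2\le\eps_{k+1}\le\eps_k$.
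\begin{enumerate}
\item Compute the minimizer $\bar x=x^0+d$ of (\ref{T}). If $d=0$, return the
Pareto solution $x^0$.
\item Let $x^1$ be the output of Algorithm \ref{aQA} with $\delta=\omega^{11}$.
\item For $k=1,2,\dots$, set $\beta_k:=\omega^4(\eps_{k+1}/\eps_k)^2$ and
$x^{k+1}:=\mathcal C_{\beta_k}(x^k)$.
\end{enumerate}
\end{algorithm}

\section{Convergence rates analysis}\label{s4}
We now bound the cost of MRPGMO for each objective, and then show that the
leading terms cannot be lowered. Let $N_i^k$ be the number of evaluations of
$f_i$ that Algorithm \ref{aM} makes to compute $x^k$.

\subsection{Linear convergence for every objective}
\begin{theorem}\label{main}
Suppose that $x^0$ is not a Pareto solution. Then the iterates of Algorithm
\ref{aM} have the following properties, for all $k\ge1$ and $i\in[m]$.
\begin{itemize}
\item[\rm(i)] The sequence $\{x^k\}$ has a limit $x^*$, which is a Pareto
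solution. Moreover $F(x^k)\prec F(x^0)$ and $F(x^*)\prec F(x^0)$.
\item[\rm(ii)] $\nm{x^k-x^*}\le\eps_k\nm{x^0-x^*}$ and
$U(x^k)\le\eps_k^2\nm{x^0-x^*}^2$.
\item[\rm(iii)] $N_i^k\le\nu_i\ln(1/\eps_k)+(2k+8)\,\nu_i\ln(4\kappa)+3k$.
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma \ref{l0}(i), $d\ne0$. The same lemma and Proposition \ref{pQA} give
\begin{equation}\label{base}
G(x^1)-\min G\le\tfrac12\omega^{11}\kappa^2\nm d^2\le\omega^9\nm d^2 .
\end{equation}
We claim that
\begin{equation}\label{ind}
W(x^k)\le\omega^{2k+4}\eps_k^2\nm d^2,\qquad k\ge1 .
\end{equation}
For $k=1$, Lemma \ref{lM}, (\ref{UG}) and (\ref{base}) give
$W(x^1)\le\kappa\omega^9\nm d^2\le\omega^8\nm d^2$, as required. Since
$\beta_k\le\omega^4\le1/(16\kappa)$, Proposition \ref{pC} applies at every step.
Its part (ii) and the bound $4\kappa^2\beta_k\le\omega^2(\eps_{k+1}/\eps_k)^2$
give the induction step.

(i) By Proposition \ref{pC}(iii), (\ref{ind}) and $\eps_k^2\le\eps_{k+1}$,
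\[
G(x^{k+1})-G(x^k)\le\frac{2W(x^k)}{\beta_k}
\le2\omega^{2k}\frac{\eps_k^4}{\eps_{k+1}^2}\nm d^2\le2\omega^{2k}\nm d^2 .
\]
We sum these inequalities and use (\ref{base}) and $\omega\le\frac14$. For all
$k\ge1$ this gives
\begin{equation}\label{level}
G(x^k)\le\min G+\big(\omega^9+\tfrac2{15}\big)\nm d^2\le\min G+\tfrac14\nm d^2 .
\end{equation}
By Proposition \ref{pC}(i) and (\ref{ind}),
\begin{equation}\label{tail}
\sum_{j\ge k}\nm{x^{j+1}-x^j}\le2\eps_k\nm d\sum_{j\ge1}\omega^{j+2}
\le\frac{\eps_k\nm d}{24}.
\end{equation}
So $\{x^k\}$ has a limit $x^*$. By lower semicontinuity, $x^*$ also satisfies
(\ref{level}); in particular $x^*\in D$. Lemma \ref{l0}(ii) now gives $G(x^k)<0$,
$G(x^*)<0$ and
\begin{equation}\label{dR}
\nm d\le4\nm{x^0-x^*}.
\end{equation}
The function $U$ is a supremum of lower semicontinuous functions, and
$U(x^k)\le W(x^k)\to0$. Hence $U(x^*)=0$, and $x^*$ is a Pareto solution by Lemma
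\ref{lM}.

(ii) The first bound follows from (\ref{tail}) and (\ref{dR}). The second follows
from $U\le W$, (\ref{ind}) and (\ref{dR}), since $16\omega^6\le1$.

(iii) Step 1 uses one evaluation of $f_i$, and step 2 uses at most
$11\nu_i\ln(4\kappa)+1$. By Proposition \ref{pC}, the first $k-1$ passes through
step 3 use at most
\[
\sum_{j=1}^{k-1}\Big(\frac{\nu_i}2\ln\frac1{\beta_j}+3\Big)
=\nu_i\ln\frac1{\eps_k}-\nu_i\ln(4\kappa)+(k-1)\big(2\nu_i\ln(4\kappa)+3\big).
\]
Adding the three counts proves (iii).
\end{proof}

Two choices of $\{\eps_k\}$ make the last two terms in (iii) negligible. The
second does not need the target accuracy in advance.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $0<\eps\le\omega$. For each schedule
below, let $k$ be the first index with $\eps_k\le\eps$. Then $x^k$ is an
$\eps$-solution, and for every $i\in[m]$:
\begin{itemize}
\item[\rm(i)] if $\eps_j=\max\{\eps,\omega^{2^{j-1}}\}$, then
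\[
N_i^k\le\nu_i\ln\tfrac1\eps+\sqrt{\kappa_i}\,\ln(4\kappa)\big(18+5\log_2\ln\tfrac1\eps\big);
\]
\item[\rm(ii)] if $\eps_j=\omega^{1+j(j-1)/2}$, then
\[
N_i^k\le\nu_i\ln\tfrac1\eps+\sqrt{\kappa_i}\,\ln(4\kappa)\Big(19+9\sqrt{\ln\tfrac1\eps}\,\Big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Both schedules satisfy $\eps_1=\omega$ and $\eps_j^2\le\eps_{j+1}\le\eps_j$.
Since $\nu_i\le\sqrt{\kappa_i}$ and $\ln(4\kappa)>1$, Theorem \ref{main}(iii)
gives
\[
N_i^k\le\nu_i\ln(1/\eps_k)+(5k+8)\sqrt{\kappa_i}\ln(4\kappa).
\]
In case (i), $\eps_k=\eps$ and $k\le2+\log_2\ln(1/\eps)$. In case (ii),
minimality of $k$ gives $\ln(1/\eps_k)\le\ln(1/\eps)+(k-1)\ln(4\kappa)$ and
$k\le2+\sqrt{2\ln(1/\eps)}$. Substituting these bounds proves both claims.
\end{proof}

\begin{remark}
The coefficient of $\ln(1/\eps)$ is about $2\kappa$ in (\ref{old}), about
$2\sqrt\kappa$ in \cite{CTY24}, and $\nu_i\le\sqrt{\kappa_i}$ here. For example,
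let $\kappa_1=10^6$ and $\kappa_i=4$ for $i\ge2$. The two earlier coefficients
are about $2\cdot10^6$ and $2\cdot10^3$ for every objective. Ours are below
$10^3$ for $f_1$ and equal to $1/\ln2\approx1.44$ for each other objective.
\end{remark}

\begin{remark}
Suppose that there are further objectives $F_j$ whose smooth parts are affine.
One evaluation determines each of them. Add the indicator of the closed convex
set $\{u:F_j(u)\le F_j(x^0)\text{ for all such }j\}$ to the $g_i$ of the strongly
convex objectives, and run MRPGMO on those objectives. Any point dominating the
limit $x^*$ in the full problem lies in this set, so it equals $x^*$ by Lemma
\ref{lM}. Thus $x^*$ is a Pareto solution of the full problem, no objective is
worse at $x^*$ than at $x^0$, and the rates are unchanged. The subproblems then
carry these extra constraints. In return, the condition in \cite{CTY23} that
$x^*$ is not weakly Pareto optimal for the linear objectives is not needed.
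\end{remark}

\subsection{Optimality of the rates}
We use the following single-objective bound.

\begin{lemma}[Corollary 3 of \cite{DT}]\label{lDT}
Let $K>1$ and $N\ge1$. Consider any deterministic method that starts at
$0\in\R^{2N+1}$, evaluates $f$ and $\nabla f$ at no more than $N$ points, and
returns $\hat u$. Let $f$ range over all $1$-strongly convex, $K$-smooth
functions whose minimizer $\bar u$ satisfies $\nm{\bar u}\le1$. Then
$\sup_f\nm{\hat u-\bar u}\ge K^{-1/4}(1-K^{-1/2})^N$.
\end{lemma}

Sampaio \cite{Sam} also derives multiobjective lower bounds from scalar ones. The
embedding below uses the requirement $F(x^*)\preceq F(x^0)$ to force work on one
prescribed objective.

\begin{theorem}\label{lower}
Fix $\kappa_1,\dots,\kappa_m>1$, an index $i$, an integer $N\ge1$ and $\eps>0$.
Suppose that a deterministic method returns an $\eps$-solution for every instance
of {\rm(\ref{MCOP})} with these constants and $g=0$, in every dimension. Suppose
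that it evaluates $f_i$ at most $N$ times, with no restriction on the other
objectives. Then
\[
N\ge\nu_i\Big(\ln\frac1\eps-\frac14\ln\kappa_i\Big).
\]
\end{theorem}
\begin{proof}
The claim is equivalent to $\eps\ge\kappa_i^{-1/4}\rho_i^N$. For $m=1$ it is
Lemma \ref{lDT}, so let $m\ge2$. Take $f$ and $\bar u$ as in that lemma, with
$K=\kappa_i$, and let $a>0$. On $\R^{2N+1}\times\R$ put $x^0=0$ and
\[
F_i(u,t):=f(u)+\tfrac12t^2-at,\qquad
F_j(u,t):=\tfrac12\nm u^2+\tfrac12t^2+a^2t\quad(j\ne i).
\]
This instance satisfies the prescribed smoothness and convexity bounds.

Let $x^*=(u,t)$ be any Pareto solution with $F(x^*)\preceq F(0)$. From
$F_j(x^*)\le0$ we get $t\le0$. From $F_i(x^*)\le f(0)$ we then get
$a|t|\le f(0)-f(\bar u)\le\kappa_i/2$. At a Pareto solution, some convex
combination of the gradients vanishes. So there is $\alpha\in[0,1]$ with
\[
(1-\alpha)\nabla f(u)+\alpha u=0,\qquad t-(1-\alpha)a+\alpha a^2=0 .
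\]
The second equation gives $\alpha\le1/a+\kappa_i/(2a^3)$. By the first, $u$
minimizes the $1$-strongly convex function
$(1-\alpha)f+\frac\alpha2\nm\cdot^2$. The gradient of this function at $\bar u$
is $\alpha\bar u$, so $\nm{u-\bar u}\le\alpha$. Altogether,
\[
\nm{x^*-(\bar u,0)}\le\zeta:=\frac1a+\frac{\kappa_i}{2a^3}+\frac{\kappa_i}{2a}.
\]
The functions $F_j$, $j\ne i$, do not depend on $f$. Running the given method and
returning the $u$-part $\hat u$ of its output is therefore a method that
evaluates $f$ at most $N$ times. For every admissible $f$ it satisfies
$\nm{\hat u-\bar u}\le\eps(1+\zeta)+\zeta$. Lemma \ref{lDT} gives
$\eps(1+\zeta)+\zeta\ge\kappa_i^{-1/4}\rho_i^N$. Let $a\to\infty$.
\end{proof}

\begin{remark}
Call $c\in\R^m$ achievable if one deterministic method finds $\eps$-solutions
with at most $(c_i+o(1))\ln(1/\eps)$ evaluations of each $f_i$ in the worst case,
as $\eps\to0$. By Corollary \ref{cor} and Theorem \ref{lower}, $c$ is achievable
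if and only if $c\succeq(\nu_1,\dots,\nu_m)$. So there is no trade-off among the
asymptotic worst-case costs of the objectives. The hard instance depends on $i$;
we do not claim that one instance is hardest for all objectives.
\end{remark}

\section{Solving the subproblems via their duals}\label{s5}
Up to a positive factor, every subproblem of MRPGMO has the form
\[
\min_{u\in\R^n}\ \max_{j\in[r]}\Big\{\dual{q_j,u}+\alpha_j
+\sum_{i\in[m]}\gamma_{ji}g_i(u)\Big\}+\frac12\nm u^2,\qquad\gamma_{ji}\ge0 .
\]
Here $r\le2m$ in Algorithm \ref{aQA}, and $r=m$ elsewhere. For real-valued $g_i$,
the minimax theorem turns this into a concave maximization over $\Delta_r$. A
dual solution $\eta$ gives the primal solution
\[
{\rm Prox}_{\sum_{j,i}\eta_j\gamma_{ji}g_i}\Big(-\sum_{j\in[r]}\eta_jq_j\Big).
\]
The required operation is the proximal map of a nonnegative combination of the
$g_i$, as in \cite{CTY23}. At most $\sum_iN_i^k+k$ subproblems are solved to
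compute $x^k$, and only $O(m)$ vectors are stored.

\section{Conclusions}\label{s6}
We replaced the common factor $\sqrt{1-\min_i\mu_i/L_i}$ of \cite{CTY23} by the
asymptotic factor $1-\sqrt{\mu_i/L_i}$ per evaluation of the $i$-th objective.
One method attains all these factors at once, and no deterministic method
improves any of them. Its limit is still a Pareto solution that dominates the
starting point.

The result has the following limitations, which suggest further work.
\begin{itemize}
\item MRPGMO needs the constants $\mu_i$ and $L_i$, while the adaptive method of
\cite{CTY23} needs neither. The iterates $x^k$ stay below $F(x^0)$, but we do not
claim that $F(x^k)$ decreases at every step.
\item The upper and lower bounds differ by
$O(\sqrt{\kappa_i}\ln(4\kappa)\ln\ln(1/\eps))$. We do not know the exact
lower-order term.
\item The analysis assumes exact subproblem solutions, and we report no numerical
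experiments.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{CTY23} J. Chen, L. Tang, X. Yang. Barzilai-Borwein proximal gradient
methods for multiobjective composite optimization problems with improved linear
convergence. arXiv:2306.09797, 2023.
\bibitem{CTY24} J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for
multiobjective optimization: improved linear convergence and Nesterov's
acceleration. arXiv:2411.07253, 2024.
\bibitem{DT} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly
convex minimization. \emph{J. Complexity} 68, 2022. Numbering as in
arXiv:2101.09740.
\bibitem{DFR} D. Drusvyatskiy, M. Fazel, S. Roy. An optimal first order method
based on optimal quadratic averaging. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{FS} J. Fliege, B. F. Svaiter. Steepest descent methods for
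multicriteria optimization. \emph{Math. Methods Oper. Res.} 51, 2000.
\bibitem{FVV} J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient
descent for multiobjective optimization. \emph{Optim. Methods Softw.} 34, 2019.
\bibitem{KBBGS} D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari.
Optimal gradient sliding and its application to distributed optimization under
similarity. arXiv:2205.15136, 2022.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and
nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
\bibitem{LO} G. Lan, Y. Ouyang. Accelerated gradient sliding for structured
convex optimization. arXiv:1609.04905, 2016.
\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.
\bibitem{Rob} S. M. Robinson. A quadratically-convergent algorithm for general
nonlinear programming problems. \emph{Math. Program.} 3, 1972.
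\bibitem{Sam} P. R. Sampaio. Complexity bounds for smooth multiobjective
optimization. arXiv:2509.13550, 2025.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.} 8,
1958.
\bibitem{TFY19} H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods
for multiobjective optimization and their applications. \emph{Comput. Optim.
Appl.} 72, 2019.
\bibitem{TFY23} H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates
analysis of a multiobjective proximal gradient method. \emph{Optim. Lett.} 17,
2023.
\bibitem{TFYm} H. Tanabe, E. H. Fukuda, N. Yamashita. New merit functions for
multiobjective optimization and their properties. \emph{Optimization} 73, 2024.
\bibitem{TD} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly
convex minimization. \emph{Math. Program.} 199, 2023.
\bibitem{TE} J. Thomann, G. Eichfelder. A trust-region algorithm for
heterogeneous multiobjective optimization. \emph{SIAM J. Optim.} 29, 2019.
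\bibitem{UBDT} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An
optimal first-order method for smooth and strongly convex composite optimization
and its stationary limit. arXiv:2605.22929, 2026.
\bibitem{VFL} B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known
globally convergent first-order method for minimizing strongly convex functions.
\emph{IEEE Control Syst. Lett.} 2, 2018.
\bibitem{ZJ} J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient
with application to distributed optimization. arXiv:2506.15387, 2025.
\bibitem{ZG} A. Zoll, B. Grimmer. A universally optimal primal-dual method for
minimizing heterogeneous compositions. arXiv:2503.07566, 2025.
\end{thebibliography}
\end{document}
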